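# Limits of the Porteus Formulation for Exponential Utility: A Phase Transition and a Triply Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent Q-learning algorithms for discounted exponential utility solve a fixed-point equation of Porteus in place of the direct objective. Thoppe et al. (2026) showed that the two optimal values differ by $O(1-\gamma)$ in absorbing Markov decision processes (MDPs) with nonnegative rewards. We determine how far this agreement extends. Let $H=1/(1-\gamma)$. For rewards of either sign, it holds exactly when the optimal undiscounted utility is finite. At the boundary of this regime, the two values grow as $(H/\ln H)^k$ and $H^{k/2}$ for the same integer $k$. Beyond it, their ratio is exponential in $H$. Next, we construct an MDP with $O(n)$ states whose Porteus policy is optimal for all sufficiently large $H$, yet loses at least $H/20$ in certainty equivalent at every $H$ between $5^n$ and $\exp(2^{2^n})$. Finally, a five-state example shows that no finite system of exp–log equations can recover the optimal policy in general.

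## 1 Introduction

Exponential utility is a standard objective in risk-sensitive reinforcement learning. With discounting, its Bellman recursion involves the whole sequence of risk parameters $\lambda,\gamma\lambda,\gamma^2\lambda,\dots$ (Jaquette, 1976). Porteus (1975) holds the parameter fixed, which gives a single contraction and a stationary greedy policy. Thoppe et al. (2026) developed two model-free algorithms for this contraction, and Naskar et al. (2026) continued their finite-time analysis.

The usefulness of these algorithms for the direct objective depends on how well the Porteus solution tracks it. Thoppe et al. proved that the Porteus value is an upper bound, and gave an irreducible MDP in which the two criteria select different policies. They also proved that the optimal values agree up to $O(1-\gamma)$ in absorbing MDPs with nonnegative rewards. This positive result leaves out shortest-path problems, where each step before absorption has a cost. It also concerns only values. Three questions remain:

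1. *In exactly which absorbing MDPs do the two optimal values agree as $\gamma\uparrow1$?*
2. *If the Porteus policy is optimal for all $\gamma$ near one, how near must $\gamma$ be?*
3. *Could a different fixed-point equation remove the mismatch?*

Our **key contributions** are as follows.

- **Vanishing-discount expansion:** We expand the Porteus value of every finite MDP up to a relative error $O(1/\ln H)$, which is sharp. The expansion contains a Lambert $W$ term with no risk-neutral counterpart.
- **Exact scope of the agreement:** We classify all absorbing MDPs into three regimes. In the critical one, the Porteus formulation asymptotically doubles the certainty-equivalent cost.
- **Triply exponential lower bound:** The Porteus policy can lose a constant fraction of the return range up to a triply exponential horizon, and then become exactly optimal.
- **No finite repair:** The direct-optimal action can change infinitely often as $\gamma\uparrow1$. This rules out every finite exp–log formulation.

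**Related work.** The leading exponential rate in our expansion is known (Cavazos-Cadena and Hernández-Hernández, 2011). Akian et al. (2019, Theorem 8), building on Bolte et al. (2015), used o-minimality to prove that Blackwell-optimal policies exist for a class of operators that includes Porteus's. That theorem gives no bound on the threshold. For risk-neutral MDPs with bounded integer rewards and a fixed denominator for the probabilities, the threshold horizon is at most exponential in the number of states (Gaubert et al., 2025). We know of no earlier super-exponential lower bound for the Porteus criterion.

For the direct criterion, Bäuerle et al. (2024, 2026) proved Blackwell-type properties under mixing assumptions. Su et al. (2025) studied the undiscounted problem in absorbing MDPs with signed rewards. Jonnalagadda et al. (2026) gave a worst-case upper bound on the gap between the two criteria that grows with the horizon.

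We borrow several ideas. Chains of classes and polynomial growth in multiplicative dynamic programming appear in Rothblum (1975) and Zijm (1983), and our use of Hölder's inequality follows Kingman (1961). Repeated squaring, with numbers stored as differences, is standard for monotone systems (Etessami and Yannakakis, 2009). We implement it through the sensitivity of recursive utility to when uncertainty is resolved (Kreps and Porteus, 1978). Our oscillating series is of the kind studied by Hardy (1907). Oscillation in the discount factor also underlies Vigeral's (2013) counterexample for stochastic games.

## 2 Absorbing MDPs with exponential utility

Consider a finite MDP with kernel $\mathcal P$, rewards $r$, and risk parameter $\lambda>0$. Write $z=(s,a)$ for a state-action pair, $\epsilon=1-\gamma$, and $H=1/\epsilon$. Operations on vectors are componentwise. Unless stated otherwise, asymptotics are for $H\to\infty$, with constants depending on the MDP and $\lambda$.

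The direct utility of a policy $\pi$ is
$$X_{\pi,\gamma}(z)=\mathbb E^\pi_z\exp\Big(-\lambda\sum_{t\ge0}\gamma^tr(s_t,a_t)\Big).$$
Smaller values are better, and $-\lambda^{-1}\ln X_{\pi,\gamma}$ is the certainty equivalent. Let $X^*_\gamma$ and $X^{\rm st}_\gamma$ be the infima over all policies and over stationary policies, respectively.

Let $\Pi_{\rm det}$ be the set of deterministic stationary policies. For $\pi\in\Pi_{\rm det}$, put
$$A_\pi(z,z')=e^{-\lambda r(z)}\mathcal P(s'|z)\pi(a'|s').$$
The map $x\mapsto A_\pi x^\gamma$ is monotone and is a $\gamma$-contraction in the Thompson metric $\|\ln x-\ln x'\|_\infty$. Denote its positive fixed point by $\bar x_{\pi,\gamma}$. The Porteus value $x^*_\gamma$ is the positive solution of
$$x(z)=e^{-\lambda r(z)}\sum_{s'}\mathcal P(s'|z)\min_{a'}x(s',a')^\gamma,$$
and a Porteus policy is one that is greedy for it. Thoppe et al. (2026) showed that
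$$X^*_\gamma\preceq X^{\rm st}_\gamma\preceq x^*_\gamma=\min_{\pi\in\Pi_{\rm det}}\bar x_{\pi,\gamma}.\tag{1}$$

A *class* of $A_\pi$ is a strongly connected component of its graph. Its *radius* is the spectral radius of its diagonal block. Let $\rho_\pi(z)$ be the largest radius accessible from $z$. Let $k_\pi(z)+1$ be the largest number of classes of that radius on one path from $z$. Define $(\rho(z),k(z))$ as the lexicographic minimum of $(\rho_\pi(z),k_\pi(z))$ over $\Pi_{\rm det}$. Finally, let $W>0$ solve $We^W=H$, so that $W\sim\ln H$.

**Proposition 1 (Vanishing-discount expansion).** *In every finite MDP, each pair $z$ has a constant $c(z)>0$ such that*
$$x^*_\gamma(z)=c(z)\,\rho(z)^H\,(H/W)^{k(z)}\,\big(1+O(1/\ln H)\big).$$
*The error term cannot in general be replaced by $o(1/\ln H)$.*

Our main results concern the following setting.

**Assumption 1 (Absorption).** *There is an absorbing state $\bot$ with zero reward, whose hitting time $\tau$ is almost surely finite under every stationary policy and from every initial state.*

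The other rewards may have either sign. The class of $\bot$ has radius one, so $\rho(z)\ge1$. Let $v(z)$ be the infimum of $\mathbb E_z^\pi\exp(-\lambda\sum_{t<\tau}r(s_t,a_t))$ over stationary policies. This optimal undiscounted utility may be infinite.

### 2.1 Illustrative example: waiting for a fair coin

Take one state with reward $-1$, from which absorption occurs with probability $1/2$ at each step. Then
$$x^*_\gamma=\tfrac12e^\lambda\big((x^*_\gamma)^\gamma+1\big),\qquad X^*_\gamma=\sum_{t\ge1}2^{-t}e^{\lambda H(1-\gamma^t)}.$$
For $\lambda<\ln2$, the two values have the same finite limit. For $\lambda=\ln2$, they grow as $H/\ln H$ and $\sqrt H$. For $\lambda=1$, their logarithms are about $0.307H$ and $0.053H$. We show next that these three behaviors exhaust the possibilities.

## 3 Phase transition and lower bounds

### 3.1 Agreement of the optimal values

**Theorem 2 (Phase transition).** *Suppose Assumption 1 holds. Fix a nonabsorbing pair $z$, write $(\rho,k)=(\rho(z),k(z))$, and let $X_\gamma$ be either $X^*_\gamma$ or $X^{\rm st}_\gamma$.*

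1. *We have $(\rho,k)=(1,0)$ if and only if $v(z)<\infty$. In that case, $x^*_\gamma(z)-X_\gamma(z)=O(1-\gamma)$.*
2. *If $\rho=1$ and $k\ge1$, then $x^*_\gamma(z)=\Theta((H/\ln H)^k)$ and $X_\gamma(z)=\Theta(H^{k/2})$.*
3. *If $\rho>1$, then $\ln x^*_\gamma(z)-\ln X_\gamma(z)=\Theta(H)$.*

Nonnegative rewards give $v\preceq\mathbf 1$, so statement 1 recovers the rate of Thoppe et al., though without their explicit constant. In every other case the gap diverges. In the critical case, the ratio of the two certainty equivalents tends to $2$, whatever the MDP.

### 3.2 Agreement of the optimal policies

In our examples, the only decision is between actions $a$ and $b$ at an initial state $s_0$ that is never revisited. Some stationary policy is therefore optimal, and we drop the policy from the notation $X_\gamma(s_0,\cdot)$.

**Theorem 3 (Triply exponential lower bound).** *Let $\lambda=1$. For every sufficiently large $n$, there is an MDP satisfying Assumption 1 with $12n+26$ states, rewards in $\{-1,-\frac14,0\}$, transition probabilities that are multiples of $1/64$, and expected absorption time $O(n)$, such that the following hold.*

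1. *For every $\gamma$, action $a$ is the unique optimal action for the direct criterion. If $H\ge5^n$, then*
$$\ln X_\gamma(s_0,b)-\ln X_\gamma(s_0,a)\ge H/20.$$
2. *The Porteus policy selects $b$ whenever $5^n\le H\le\exp(2^{2^n})$.*
3. *The Porteus policy selects $a$ for all sufficiently large $H$.*

**Remark.** All returns lie in $[-H,0]$, so the loss is a constant fraction of their range. The theorem concerns the exact fixed point, so more samples cannot remove the loss. The construction uses classes of exactly equal radius. It is a worst-case bound, and we do not claim that it survives perturbation of the data.

### 3.3 Other fixed-point formulations

A *finite formulation* for a given MDP is a map from $(\gamma,\lambda)$ to stationary policies that is first-order definable from real constants, $+$, $\times$, $<$, and $\exp$. This covers any uniquely solvable finite system built from arithmetic, powers, $\exp$, $\ln$, $\min$, and $\max$, followed by a softmax or a greedy choice with fixed tie-breaking. The system may depend arbitrarily on the MDP, but its size may not grow with $H$ or $\lambda$. The Porteus formulation is one example.

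**Theorem 4 (No finite formulation is exact).**

1. *For $\lambda=8$, there is a five-state MDP satisfying Assumption 1 in which $X_\gamma(s_0,b)-X_\gamma(s_0,a)$ is above $e^{2H}$ along one sequence $\gamma\uparrow1$ and below $-e^{2H}$ along another. For every finite formulation, the direct utility from $s_0$ exceeds the optimum by at least $e^{2H}/2$ at arbitrarily large $H$.*
2. *There is a six-state MDP satisfying Assumption 1, with rewards in $\{0,1\}$, in which for each fixed $\gamma$ every finite formulation is suboptimal at arbitrarily large $\lambda$.*

The loss in statement 1 is measured in $X$, as in Theorem 2(1). It is small relative to $X$ itself.

## 4 Outline of the Proofs

**Values.** We solve $x=A_\pi x^\gamma$ one class at a time. When a class has the same radius as its input, projecting on its Perron vector gives an equation of the form $t\ln t\approx H\cdot(\text{input})$. Each such class contributes a factor $H/W$. Under the direct criterion, a critical class contributes only about $\sqrt H$, because discounting removes about $T^2/H$ from the cost of a path of length $T$.

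**Policies.** We store a number as the difference between the values of two states. Reordering two coin flips preserves the return distribution, but changes the Porteus value by a multiple of the product of two stored numbers. After $n$ squarings, we obtain two numbers with a doubly exponential ratio. Moving one deterministic step across a loop produces the number $1/\ln H$. The initial decision compares the ratio with $\ln H$, which supplies the third exponential.

**Other formulations.** We make the absorption-time distributions of the two actions differ by an alternating geometric sequence. Poisson summation shows that the utilities then cross infinitely often. A finite formulation can change its preferred action only finitely often.

## 5 Conclusions

In absorbing MDPs, the Porteus value tracks direct exponential utility as $\gamma\uparrow1$ exactly when the undiscounted problem is finite. Outside this regime, its policy may need a triply exponential horizon to become correct, and no finite exp–log formulation is correct in general. We have not proved a matching upper bound on the horizon at which the Porteus policy stabilizes. Whether three exponentials always suffice remains open.

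## A Proof of Proposition 1

By (1), it suffices to prove the expansion for each $\bar x_{\pi,\gamma}$, with indices $(\rho_\pi,k_\pi)$. Recall that $H/W=e^W$. We induct over the classes of $A_\pi$, starting from the closed ones.

On a class with block $B$ and radius $\sigma$, the equation is $x=Bx^\gamma+f$, where $f$ collects the successors outside the class. This map is again a monotone Thompson contraction. Its positive fixed point is thus unique, and lies above every positive subsolution and below every positive supersolution.

For a closed class, $f=0$ and $\sigma>0$, and we set $\mu=j=0$. Otherwise, the induction hypothesis and the identity $\gamma H=H-1$ give
$$f=\mu^He^{jW}\big(f_0+O(1/W)\big),\qquad 0\ne f_0\succeq0,$$
where $(\mu,j)$ is the lexicographically largest index of an outside successor. Put $\rho=\max\{\sigma,\mu\}$, $y=\rho^{-H}x$, $\hat B=B/\rho$, and $\hat f=\rho^{-H}f$. Then
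$$y=\hat By^\gamma+\hat f.\tag{2}$$

**Case 1: $\sigma<\mu$.** The vector $w=e^{-jW}y$ solves
$$w=e^{-j\epsilon W}\hat Bw^\gamma+f_0+O(1/W).$$
The limiting equation $w=\hat Bw+f_0$ has the strictly positive solution $w_0=(I-\hat B)^{-1}f_0$ and an invertible Jacobian. The implicit function theorem and uniqueness give $w=w_0+O(1/W)$. The class therefore has index $(\mu,j)$.

**Case 2: $\sigma\ge\mu$.** Now $\hat B$ is irreducible with radius one. Scale its left and right Perron vectors $\ell,u$ so that $\ell^\top u=1$ and $\sum_i\ell_iu_i\ln u_i=0$.

The vector $u/\max_iu_i$ is a subsolution of (2). For large $H$, the vector $H^{j+2}u/\min_iu_i$ is a supersolution, since $H^{j+2}-H^{\gamma(j+2)}\ge\|\hat f\|_\infty$. Hence $y$ is bounded away from zero, $\ln y=O(W)$, and
$$y-y^\gamma=\epsilon y\big(\ln y+O(\epsilon W^2)\big).\tag{3}$$

Let $t=\ell^\top y$. Multiplying (2) by $\ell^\top$ gives $\ell^\top(y-y^\gamma)=\ell^\top\hat f$. Since $\hat f\succeq0$, it follows that $\hat f=O(\epsilon Wt)$, and hence
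$$(I-\hat B)y=\hat f-\hat B(y-y^\gamma)=O(\epsilon Wt).$$
The eigenvalue one is simple, so $y=t(u+O(\epsilon W))$. Substituting in (3) and multiplying by $\ell^\top$ yields
$$t\big(\ln t+O(\epsilon W^2)\big)=H\ell^\top\hat f.\tag{4}$$

If $\sigma>\mu$, the right side is exponentially small. Then $t=1+O(\epsilon W^2)$, and the index is $(\sigma,0)$.

If $\sigma=\mu$, the right side is $We^{(j+1)W}(\ell^\top f_0+O(1/W))$. Taking logarithms gives $\ln t=(j+1)W+O(1)$. Equation (4) then gives
$$t=\frac{\ell^\top f_0}{j+1}\,e^{(j+1)W}\big(1+O(1/W)\big),$$
and the index is $(\mu,j+1)$. These indices agree with the definition of $(\rho_\pi,k_\pi)$, which closes the induction.

For sharpness, Lemma 8 below gives two states whose Porteus values have ratio $1+\Theta(1/\ln H)$. They share the same $\rho$, $k$, and $c$, so their errors cannot both be $o(1/\ln H)$. ∎

## B Proof of Theorem 2

Here vectors are indexed by the nonabsorbing pairs. Let $B_\pi$ be the restriction of $A_\pi$ to these pairs, and define
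$$f(z)=e^{-\lambda r(z)}\mathcal P(\bot|z),\qquad G(y)=\min_{\pi\in\Pi_{\rm det}}B_\pi y+f,\qquad v_N=G^N(0).$$
The map $G$ is monotone and concave, and $G(\alpha y)\succeq\alpha G(y)$ for $\alpha\in[0,1]$.

**Lemma 5.** *We have $v_N\uparrow v=G(v)$, and a single $\pi\in\Pi_{\rm det}$ attains $v$. Some $v_m$ is strictly positive. Moreover, $v(z)<\infty$ if and only if $(\rho(z),k(z))=(1,0)$.*

*Proof.* By backward induction, $v_N$ is the optimal undiscounted utility when only paths with $\tau\le N$ are counted. So $v_N$ increases to some $v_\infty\preceq v$, and $G(v_\infty)=v_\infty$, with the convention $0\cdot\infty=0$. If $\pi$ is greedy for $v_\infty$, then $v_\infty\succeq\sum_tB_\pi^tf$. This sum is the undiscounted utility of $\pi$, so it is positive and at least $v$. This proves the first two claims.

For any $\pi\in\Pi_{\rm det}$, every class has access to $\bot$. The sum is therefore finite at $z$ exactly when all nonabsorbing classes accessible from $z$ have radius below one. This is the condition $(\rho_\pi(z),k_\pi(z))=(1,0)$. ∎

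**Lemma 6.** *If $\rho(z)=1$ and $k=k(z)\ge1$, then $v_N(z)=\Omega(N^k)$.*

*Proof.* Add a chain of $k$ new states leading to $\bot$. Each has reward $-(\ln2)/\lambda$ and stays put or advances with probability $1/2$, so each is a class of radius one. Give every original nonabsorbing state a new zero-reward action that enters the chain. This preserves Assumption 1 and can only decrease $v_N(z)$. Every policy still has index at least $(1,k)$ at $z$, whether or not it can reach the chain. We work in this enlarged MDP.

For $\eta>0$, let $w_\eta$ be the optimal undiscounted utility after adding $\lambda^{-1}\ln(1+\eta)$ to every nonabsorbing reward. It is finite, since one can enter the chain at once. By Lemma 5,
$$(1+\eta)w_\eta\preceq B_\pi w_\eta+f\qquad\text{for all }\pi\in\Pi_{\rm det}.\tag{5}$$
For small $\eta$, each coordinate of the utility of each $\pi\in\Pi_{\rm det}$ is either infinite or a rational function of $\eta$. Hence $w_\eta$ is rational for small $\eta$. If $B$ is irreducible with radius one, every entry of $\sum_t(1+\eta)^{-t}B^t$ is $\Theta(1/\eta)$. Thus $w_\eta(z)$ has a pole of order at least $k$ at zero.

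Define a linear map from Laurent series in $\eta$ to polynomials in $N$ by sending $\eta^{-i}$ to $\binom Ni$ for $i\ge0$ and discarding positive powers. By Pascal's rule, multiplication by $1+\eta$ becomes the shift $N\mapsto N+1$. A series that is nonnegative for small $\eta>0$ becomes a polynomial that is nonnegative for large $N$.

Let $y_N$ be the image of $w_\eta$. Then $y_N(z)=\Omega(N^k)$. By (5), there is $N_0$ such that $y_N\succeq0$ and $y_{N+1}\preceq G(y_N)$ for $N\ge N_0$. Choose $\alpha\in(0,1]$ with $\alpha y_{N_0}\preceq v_m$. Induction gives $v_{m+i}\succeq\alpha y_{N_0+i}$ for all $i\ge0$. ∎

**Lemma 7.** *Let $\pi\in\Pi_{\rm det}$ have index $(\rho,k)$ at $z$. If $\rho=1$ and $k\ge1$, then $X_{\pi,\gamma}(z)=O(H^{k/2})$. If $\rho>1$, then $X_{\pi,\gamma}(z)\le\rho^He^{-\Omega(H)}$.*

*Proof.* Consider an accessible nonabsorbing class with nonzero block $B$ and transition block $Z$. Let their radii be $\sigma\le\rho$ and $\sigma_0<1$, with right Perron vectors $u$ and $u_0$. In $X_{\pi,\gamma}$, a step inside the class at time $t$ has weight
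$$M_t(i,j)=B(i,j)^{\theta}Z(i,j)^{1-\theta},\qquad\theta=\gamma^t.$$
With $w_t=u^\theta u_0^{1-\theta}$, Hölder's inequality gives $M_tw_t\preceq\sigma^\theta\sigma_0^{1-\theta}w_t$. Also,
$$\sum_t\|\ln w_{t+1}-\ln w_t\|_\infty=\|\ln u-\ln u_0\|_\infty.$$
So the entries of $M_{t_1}\cdots M_{t_2}$ are at most a constant times $\prod_{t=t_1}^{t_2}\sigma^{\gamma^t}\sigma_0^{1-\gamma^t}$.

Choose $\kappa>0$ so that every $\sigma_0$, and every $\sigma<1$, is at most $e^{-2\kappa}$. Each factor in this product is then at most $\rho^{\gamma^t}e^{-\kappa(1-\gamma^t)}$. When $\sigma<1$, it is at most $e^{-\kappa}e^{-\kappa(1-\gamma^t)}$. Put
$$\phi(T)=\sum_{t<T}(1-\gamma^t)=\Omega\big(\min\{T,T^2/H\}\big)\qquad(T\ge2).$$
Group the paths by their absorption time $T$, their sequence of classes, and their sojourn times. Steps between classes are bounded in number and in weight.

If $\rho=1$, sojourns in classes with $\sigma<1$ carry summable geometric weights. The remaining time can be split among at most $k$ critical classes in $O(T^{k-1})$ ways. Hence
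$$X_{\pi,\gamma}(z)=O\Big(\sum_TT^{k-1}e^{-\kappa\phi(T)}\Big)=O(H^{k/2}).$$

If $\rho>1$ and there are $K$ classes, the same grouping gives
$$X_{\pi,\gamma}(z)=O\Big(\sum_TT^K\rho^{H(1-\gamma^T)}e^{-\kappa\phi(T)}\Big).$$
Let $H\ge2$. For $T\le H$ we have $\gamma^T\ge1/4$, and for $T>H$ we have $\phi(T)=\Omega(T)$. Both parts of the sum are at most $\rho^He^{-\Omega(H)}$. ∎

*Proof of Theorem 2.* Let $Y_t$ be the optimal direct utility at risk parameter $\lambda\gamma^t$. Jaquette's recursion, as stated by Thoppe et al. (2026, Section 2), reads $Y_t=e^{\lambda(1-\gamma^t)r}G(Y_{t+1})$. Since $1-\gamma^t\le\epsilon t$, with $C=\lambda\|r\|_\infty$ we obtain
$$Y_t\succeq e^{-C\epsilon N(t+N)}G^N(Y_{t+N}).\tag{6}$$

*Statement 1.* The equivalence is in Lemma 5. Let $\pi$ attain $v$. On the pairs accessible from $z$, the matrix $B_\pi$ has radius below one. The implicit function theorem, applied to $x=B_\pi x^\gamma+f$ at $\gamma=1$, gives
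$$x^*_\gamma(z)\le\bar x_{\pi,\gamma}(z)=v(z)+O(\epsilon).$$

For the lower bound, take $N\ge m$ so large that, wherever $v$ is infinite, $v_N$ exceeds all finite entries of $v$. Let $w$ equal $v$ where $v$ is finite and $v_N$ elsewhere. On the first set $G(w)=v$, and on the second $G(w)\succeq v_{N+1}\succeq v_N$. Hence $G(w)\succeq w$.

Choose $\delta\in(0,1)$ with $v_m\succeq\delta w$. Concavity of $G^m$ gives
$$G^m(\theta w)\succeq\big(\theta+(1-\theta)\delta\big)w\qquad(0\le\theta\le1).$$
Let $\theta_t$ be the largest number in $[0,1]$ with $Y_t\succeq\theta_tw$. By (6),
$$1-\theta_t\le C\epsilon m(t+m)+(1-\delta)(1-\theta_{t+m}).$$
Iterating gives $1-\theta_0=O(\epsilon)$, so $X^*_\gamma(z)\ge v(z)-O(\epsilon)$. Now apply (1).

*Statement 2.* Proposition 1 gives the order of $x^*_\gamma(z)$, and Lemma 7 gives the upper bound on $X_\gamma(z)$. For the lower bound, use (6) with $t=0$ and $N=\lfloor\sqrt H\rfloor$. By Lemma 6, $X^*_\gamma(z)\ge e^{-C}v_N(z)=\Omega(H^{k/2})$.

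*Statement 3.* Proposition 1 and Lemma 7 show that the gap is $\Omega(H)$. It is $O(H)$ because $X_\gamma(z)\ge e^{-CH}$. ∎

## C Proof of Theorem 3

**Construction of the MDP.** Write $[s,s']$ for a new state with one action and reward $-1$, which moves to $s$ or $s'$ according to a fair coin. Define
$$g_1=[g_1,\bot],\qquad g_j=[g_{j-1},g_1]\quad(2\le j\le6),$$
$$l_1=[l_1,g_1],\qquad l_2=[l_2,g_2],\qquad l_3=[l_1,l_1].$$
For ordered pairs of states $p=(p^+,p^-)$ and $q=(q^+,q^-)$, define a pair $p\otimes q$ using six new states:
$$(p\otimes q)^+=\big[[p^+,q^-],[p^-,q^+]\big],\qquad(p\otimes q)^-=\big[[p^+,q^+],[p^-,q^-]\big].$$
Starting from $p_0=(g_2,g_1)$ and $q_0=(g_6,g_5)$, set
$$p_{i+1}=p_i\otimes p_i,\qquad q_{i+1}=q_i\otimes q_i\qquad(0\le i<n),$$
$$P=p_n\otimes(l_3,l_2),\qquad Q=q_n\otimes(l_3,l_1),\qquad s_a=[P^+,Q^-],\qquad s_b=[P^-,Q^+].$$

A further state $s_d$ has reward $-1/4$. It moves to $\bot$ with probability $1/64$ and otherwise stays put. Both actions at $s_0$ have reward $-1$ and use a fair coin: $a$ leads to $s_a$ or $\bot$, and $b$ leads to $s_b$ or $s_d$. There are $12n+26$ states. The only cycles are self-loops, and the expected absorption time is $2n+O(1)$.

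**Normalized values.** Put $\rho=e/2$. For $s\ne s_0$, let $V(s)=\rho^{1-H}x^*_\gamma(s)^\gamma$. The Porteus equation becomes
$$V([s,s'])=\big(V(s)+V(s')\big)^\gamma,\qquad V(\bot)=\rho^{1-H}.\tag{7}$$
Write $\Delta(p)=V(p^+)-V(p^-)$. In the estimates below, $H\ge5^n$, and all asymptotic notation is uniform in $n$.

**Lemma 8 (A logarithmic gap).** *We have $V(g_j)=j+O(\epsilon)$, $V(l_1)\sim H/\ln H$, $V(l_3)\sim2V(l_1)$, and*
$$\frac{V(l_3)}{V(l_2)}=1+\frac{\ln2+o(1)}{\ln H}.$$

*Proof.* For a loop $s=[s,s']$, equation (7) says that
$$V(s)\big(e^{(\epsilon/\gamma)\ln V(s)}-1\big)=V(s').$$
Thus $V(s)>1$ and $V(s)\ln V(s)\le HV(s')$. This gives the estimate for $g_1$, and (7) gives it for the other $g_j$.

For $j=1,2$, the same bound gives $V(l_j)=O(H)$. Expanding the exponential, we find
$$V(l_j)\ln V(l_j)=jH\big(1+O(\epsilon\ln H)\big).$$
Hence $V(l_j)\sim jH/\ln H$. Since $V(l_3)=2V(l_1)(1+O(\epsilon\ln H))$, it follows that
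$$\frac{V(l_3)}{V(l_2)}=\frac{\ln V(l_2)}{\ln V(l_1)}\big(1+O(\epsilon\ln H)\big)=1+\frac{\ln2+o(1)}{\ln H}.\qquad∎$$

By (7), every state built from the $g_j$ and $l_j$ has value between $1$ and $O(4^n+H)=O(H)$. On this range, $t^\gamma=t(1+O(\epsilon\ln H))$. The construction has depth $O(\ln H)$, so these errors accumulate to a factor $1+o(1)$. Up to this factor, both values of $p_i$ lie in $[4^i,2\cdot4^i]$, and both values of $q_i$ lie in $[5\cdot4^i,6\cdot4^i]$.

**Lemma 9 (Multiplication).** *Each product in the construction satisfies*
$$\Delta(p\otimes q)=(1+o(1))\,\frac{\epsilon\,\Delta(p)\Delta(q)}{\xi}>0$$
*for some $\xi$ between $V(p^-)+V(q^-)$ and $V(p^+)+V(q^+)$.*

*Proof.* By Lemma 8 and induction, $\Delta(p)$ and $\Delta(q)$ are positive. Let $S^\pm$ be the sum of the values of the two successors of $(p\otimes q)^\pm$. Then $S^+-S^-$ is the negative of a mixed second difference of $t\mapsto t^\gamma$, so
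$$S^+-S^-=\int_{V(p^-)}^{V(p^+)}\!\int_{V(q^-)}^{V(q^+)}\gamma\epsilon\,(s+t)^{\gamma-2}\,dt\,ds=\gamma\epsilon\,\xi^{\gamma-2}\Delta(p)\Delta(q).$$
Also $\Delta(p\otimes q)=(S^+)^\gamma-(S^-)^\gamma$. The claim follows from the mean value theorem, because $\gamma t^{\gamma-1}=1+o(1)$ on the relevant range. ∎

*Proof of Theorem 3. Statement 1.* Both states of $p\otimes q$ move in two steps to a uniform choice among $p^+,p^-,q^+,q^-$, so they have the same return distribution. The same then holds for $s_a$ and $s_b$. The return from $s_d$ is negative, so $a$ is strictly better for every $\gamma$.

Under $a$, the cost is $H(1-\gamma^\tau)$, and $\tau$ is dominated by $2n+9$ plus two independent geometric variables with parameter $1/2$. For $t\ge0$ we have $1-e^{-t}\le\frac23t+0.064$. For large $H$, the cost is therefore at most $0.68\,\tau+0.064H$. As $0.68<\ln2$,
$$\ln X_\gamma(s_0,a)\le0.064H+O(n).$$
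Under $b$, the process is in $s_d$ at times $1,\dots,\lceil H\rceil$ with probability at least $\frac12(63/64)^H$. Its cost is then at least $\frac14(1-e^{-1})H$. Hence
$$\ln X_\gamma(s_0,b)\ge0.142H-1.$$
The difference exceeds $H/20$ for large $n$.

*Statements 2 and 3.* Let $R_i=\Delta(p_i)/\Delta(q_i)$, so that $R_0=1+o(1)$. In the $i$-th squaring, up to a factor $1+o(1)$, the number $\xi/4^i$ lies in $[2,4]$ for $p_i$ and in $[10,12]$ for $q_i$. For large $n$, Lemma 9 gives $2.4R_i^2\le R_{i+1}\le7R_i^2$, and so
$$2.3^{2^n}/2.4\le R_n\le8^{2^n}.\tag{8}$$
Since $4^n=o(H/\ln H)$, the loop states dominate $\xi$ in the last two products. Lemmas 8 and 9 give
$$\Delta(P)=\Theta\Big(\frac{\epsilon\Delta(p_n)}{\ln H}\Big),\qquad\Delta(Q)=\Theta\big(\epsilon\Delta(q_n)\big),\qquad\frac{\Delta(P)}{\Delta(Q)}=\Theta\Big(\frac{R_n}{\ln H}\Big).\tag{9}$$
Lemma 9 also gives $\Delta(p_{i+1})\ge H^{-2}\Delta(p_i)^2$. Since $\Delta(p_0)=1+o(1)$ and $2^n\le\sqrt H$,
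$$\Delta(P)\ge H^{-2}\Delta(p_n)\ge H^{-3\cdot2^n}\ge e^{-3\sqrt H\ln H}.\tag{10}$$

Next, $1\le x^*_\gamma(s_d)\le e^{H/4}$, because these bounds are a subsolution and a supersolution of the equation at $s_d$. As $\ln\rho-\frac14>0.056$, the number $\beta=V(s_d)-V(\bot)$ lies in $[0,e^{-H/20}]$. At the initial state, (7) and the mean value theorem give
$$\rho^{-H}\big(x^*_\gamma(s_0,a)-x^*_\gamma(s_0,b)\big)=(1+o(1))\big(\Delta(P)-\Delta(Q)\big)-\beta.\tag{11}$$

If $\ln H\le2^{2^n}$ and $n$ is large, (8) and (9) give $\Delta(P)\ge2\Delta(Q)$. By (10), the quantity in (11) is positive, so the Porteus policy selects $b$.

If $n$ is fixed and $H\to\infty$, (8) and (9) give $\Delta(P)/\Delta(Q)\to0$. The quantity in (11) is then eventually negative, so the Porteus policy selects $a$. ∎

## D Proof of Theorem 4

**Construction of the MDP.** In the notation of Appendix C, let
$$s_1=[s_2,\bot],\qquad s_2=[s_1,s_3],\qquad s_3=[\bot,\bot].$$
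At $s_0$, both actions have reward $-1$. Action $a$ leads to $s_1$ and action $b$ leads to $s_2$.

The generating functions of $\tau$ from $s_1$ and $s_2$ satisfy $G_1(\xi)=\frac\xi2(G_2(\xi)+1)$ and $G_2(\xi)=\frac\xi2(G_1(\xi)+\xi)$. Hence $\xi(G_2-G_1)=\xi^2(\xi-1)/(2+\xi)$, which gives
$$\mathbb P_b(\tau=t)-\mathbb P_a(\tau=t)=-6(-\tfrac12)^t\qquad(t\ge3).\tag{12}$$

Put $h=\ln(1/\gamma)$ and $\zeta_m=\ln2+i\pi m$. For $y>0$, apply Poisson summation to the Schwartz function $t\mapsto e^{-\zeta_1t}\exp(-ye^{-ht})$. The substitution $w=ye^{-ht}$ evaluates its Fourier transform and yields
$$\Sigma(y):=\sum_{t\in\mathbb Z}(-\tfrac12)^te^{-y\gamma^t}=\frac1h\sum_{m\text{ odd}}y^{-\zeta_m/h}\,\Gamma(\zeta_m/h).\tag{13}$$
Write $D=X_\gamma(s_0,b)-X_\gamma(s_0,a)$.

*Statement 1.* For integers $t\le2$ we have $H(1-\gamma^t)\le t$. Since $\lambda>\ln2$, these terms contribute $O(1)$ to $e^{\lambda H}\Sigma(\lambda H)$. By (12),
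$$D=-6e^{\lambda H}\Sigma(\lambda H)+O(1).$$

Stirling's formula $\Gamma(s)=\sqrt{2\pi/s}\,(s/e)^s(1+O(1/|s|))$ holds uniformly in the right half-plane. For $m\ge1$,
$$\frac{d}{dm}\operatorname{Re}(\zeta_m\ln\zeta_m)=-\pi\arg\zeta_m\le-\pi.$$
So the terms of (13) with $|m|\ge3$ sum to $O(e^{-2\pi/h})$ times the modulus of the term $m=1$. The terms $m=\pm1$ are complex conjugates. Using $hH=1+h/2+O(h^2)$, we obtain constants $K>0$ and $\varphi$ such that
$$D=Kh^{-1/2}e^{\operatorname{Re}\Phi/h}\big(\cos(\operatorname{Im}\Phi/h+\varphi)+O(h)\big)+O(1),\qquad\Phi=\lambda+\zeta_1\big(\ln(\zeta_1/\lambda)-1\big).$$
For $\lambda=8$, we have $\Phi\approx2.42-5.07i$. Thus $\operatorname{Re}\Phi>2$ and $\operatorname{Im}\Phi\ne0$, which gives the two sequences.

By Wilkie (1996), every subset of $\mathbb R$ definable in the real exponential field is a finite union of points and intervals. Apply this to the set of $\gamma$ at which a finite formulation plays $a$ with probability at least $1/2$. It follows that one fixed action receives probability at least $1/2$ for all $\gamma$ near one. Along one of the two sequences, that action is worse by at least $e^{2H}$.

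*Statement 2.* Set all rewards to zero. Redirect the transitions from $s_1$ and $s_3$ into $\bot$ to a new state, which pays reward $1$ and then moves to $\bot$. The return is now $\gamma^\tau$, with $\tau$ distributed as in (12). For fixed $\gamma$ and $\lambda\to\infty$,
$$D=-6\Sigma(\lambda)+O(e^{-\lambda\gamma^2}).$$
By (13), $y^{(\ln 2)/h}\Sigma(y)$ is an absolutely convergent Fourier series in $\ln y$ with nonzero coefficients. So $\Sigma(y_0)\ne0$ for some $y_0>0$. Shifting the summation index gives $\Sigma(y/\gamma)=-\frac12\Sigma(y)$. Therefore $D$ eventually alternates in sign along $\lambda=y_0\gamma^{-j}$. Wilkie's theorem, applied in the variable $\lambda$, completes the proof. ∎
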